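# Exact Unit Information in Power-Expected-Posterior Priors Characterizes the Normal among Natural Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

The power-expected-posterior (PEP) prior raises the likelihood of $n$ imaginary observations to the power $1/\delta$ and renormalizes it, with $\delta=n$, so that they should count as one observation. In the normal model with given variance this accounting is exact, and the prior coincides with its diffuse-reference variant. We prove the converse. Take a natural exponential family of any dimension, with densities relative to Lebesgue measure or to counting measure on the integer lattice, and a single integer $\delta\ge2$. If the normalized power-likelihood carries exactly $1/\delta$ of the Fisher information on some open set of parameters, or if the two priors coincide in the intercept-only model, then the family is normal with fixed covariance.

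This follows from a characterization of the multivariate normal law. If the mean of $\delta$ independent draws from a density $g$ has, up to translation, a density proportional to $g^\delta$, then $g$ is normal. No smoothness, positivity, log-concavity or moment condition is assumed. The result is a nonlocal analogue of the Jörgens–Calabi–Pogorelov theorem. Its proof uses a Markov chain along which both the position and the score are martingales.

## 1 Introduction

### 1.1 Prelude

We consider regression models whose independent responses $y_1,\dots,y_n\in\mathbb R^d$ follow a natural exponential family

$$f(y\mid\theta)=h(y)\exp\{\theta^Ty-\Lambda(\theta)\},\qquad\theta\in\mathcal N. \tag{1.1}$$

Densities are taken relative to Lebesgue measure on $\mathbb R^d$ or counting measure on $\mathbb Z^d$. The set $\mathcal N$ is the interior of $\{\Lambda<\infty\}$. We assume that it is nonempty and that the Fisher information $I(\theta)=\nabla^2\Lambda(\theta)$ is nonsingular. A model $M_\ell$ expresses the parameter $\theta_i$ of each response through covariates and coefficients $\beta_\ell$. The reference model $M_0$ has $\theta_1=\dots=\theta_n=\theta\in\mathcal N$.

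Objective comparison of such models requires priors that are weakly informative and compatible across models. Pérez and Berger (2002) obtain them by averaging posteriors over imaginary data. The PEP prior of Fouskakis, Ntzoufras and Draper (2015) takes a large imaginary sample and discounts it by a power, as in Ibrahim and Chen (2000). Its aim is the unit information of Kass and Wasserman (1995).

### 1.2 Motivation

The original PEP prior renormalizes the powered likelihood into a density. This step is awkward outside the normal model. Fouskakis, Ntzoufras and Perrakis (2018) therefore introduced two variants that omit it, and Porwal and Rodríguez (2021) replaced the likelihood by a Laplace approximation. The former paper also shows that, for exponential data, the original prior becomes more informative as the imaginary sample grows.

Fouskakis, Ntzoufras and Perrakis (2020) studied the variants in normal regression. They found that, given the variance, the diffuse-reference (DR-PEP) prior equals the original one, and they identified the form of the power-likelihood as the obstacle to wider use. This leaves open how far the exact theory extends. Might some other family share these properties, perhaps in higher dimension or only at the sample size in hand?

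We show that none does. For each fixed integer $\delta\ge2$, each of the following singles out the normal family with fixed covariance within (1.1):

- the normalized power-likelihood has exactly $1/\delta$ of the Fisher information;
- its normalizing constant is free of the parameter;
- the PEP and DR-PEP priors agree in every model.

The main step is a characterization of the normal law by one convolution equation. For $\delta=2$, with no translation and with a positive density $g=e^{-\psi}$, the equation reads

$$\int_{\mathbb R^d}\exp\{-\psi(x+t)-\psi(x-t)+2\psi(x)\}\,dt=\text{constant}. \tag{1.2}$$

Replacing the second difference by $t^T\nabla^2\psi(x)t$ would give $\det\nabla^2\psi=\text{constant}$. Convex solutions of that equation on $\mathbb R^d$ are quadratic (Jörgens, 1954; Calabi, 1958; Pogorelov, 1972). Here no small parameter justifies the replacement, and $\psi$ is not known to be finite, smooth or convex.

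The closest statistical results are those of Daniels (1980) and Blæsild and Jensen (1985). They determine the univariate families whose renormalized saddlepoint formula is exact at every sample size, a hypothesis that permits asymptotic expansion. Letac, Mattner and Piccioni (2018) characterize the univariate normal family through its medians. Nielsen and Nock (2011) give formulas for integrals of powers of exponential family densities. Benoist (2024) studies the equation $g*g(2x)=\lambda g(x)^2$ on finite abelian groups, where it has many complex solutions. We know of no earlier classification of its solutions among densities on $\mathbb R^d$, even for $d=1$.

Section 2 recalls the priors. Section 3 states the results and reduces them to Theorem 1, which is proved in Section 4. Section 5 discusses their scope. Two standard estimates are derived in the Appendix.

## 2 Background Information

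### 2.1 The PEP prior and its diffuse-reference variant

For $\delta>1$, the normalized power-likelihood of one observation is

$$f(y\mid\theta,\delta)=\frac{f(y\mid\theta)^{1/\delta}}{k_\delta(\theta)},\qquad k_\delta(\theta)=\int f(y\mid\theta)^{1/\delta}\,dy.$$

Since $f(\cdot\mid\theta)$ has exponential moments, Hölder's inequality shows that $k_\delta$ is finite on $\mathcal N$. It is a Laplace transform multiplied by $e^{-\Lambda/\delta}$, so it is real analytic there.

Let $\pi^N_\ell$ be a baseline prior and let $\mathbf y^*$ be an imaginary sample of size $n^*$. Write $\pi_\ell^N(\beta_\ell\mid\mathbf y^*,\delta)$ for the posterior under $M_\ell$ and $m_0^N(\mathbf y^*\mid\delta)$ for the prior predictive under $M_0$, both computed from $f(\cdot\mid\theta,\delta)$. The PEP prior is

$$\pi_\ell^{\rm PEP}(\beta_\ell)=\int\pi_\ell^N(\beta_\ell\mid\mathbf y^*,\delta)\,m_0^N(\mathbf y^*\mid\delta)\,d\mathbf y^*. \tag{2.1}$$

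Up to a constant common to all models, the DR-PEP prior is the same expression computed from the unnormalized $f(\cdot\mid\theta)^{1/\delta}$. We assume that the posteriors involved exist. The default is $\delta=n^*=n$, which is an integer.

In the reference model, Bayes' formula gives (Fouskakis et al., 2018, Section 2.3)

$$\pi_0^{\rm PEP}(\theta)=\pi_0^N(\theta),\qquad\pi_0^{\text{DR-PEP}}(\theta)\propto\pi_0^N(\theta)\,k_\delta(\theta)^{n^*}. \tag{2.2}$$

### 2.2 Information in the power-likelihood

The family $f(\cdot\mid\theta,\delta)$ is exponential, with statistic $y/\delta$ and log-normalizer $\Lambda/\delta+\log k_\delta$. Its Fisher information is therefore

$$I_\delta(\theta)=\delta^{-1}I(\theta)+\nabla^2\log k_\delta(\theta). \tag{2.3}$$

Thus $\delta$ imaginary observations are worth exactly one real observation when, and only when, the last term vanishes. The term can dominate. For the exponential distribution, $I_\delta=I$ for every $\delta$.

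## 3 Characterizations of the normal model

### 3.1 Main results

**Theorem 1.** *Let $d\ge1$ and $\delta\ge2$ be integers. Let $Y_1,\dots,Y_\delta$ be independent with Lebesgue density $g$ on $\mathbb R^d$. Suppose that, for some $b\in\mathbb R^d$, the vector $b+(Y_1+\dots+Y_\delta)/\delta$ has a density proportional to $g^\delta$. Then $g$ is a normal density and $b=0$.*

Every normal density has this property with $b=0$.

**Theorem 2.** *For the family (1.1) and any one integer $\delta\ge2$, the following are equivalent.*

*(a) $I_\delta=I/\delta$ on some nonempty open subset of $\mathcal N$.*

*(b) $k_\delta$ is constant on $\mathcal N$.*

*(c) For a given choice of baseline priors, with $\pi_0^N$ a positive density on $\mathcal N$, the PEP and DR-PEP priors are proportional in every model. Proportionality in $M_0$ alone suffices.*

*(d) The family consists of the laws $N_d(\mu,\Sigma)$, $\mu\in\mathbb R^d$, for one fixed $\Sigma$.*

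By analyticity, every other family (1.1) has $I_\delta(\theta)\ne I(\theta)/\delta$ for almost all $\theta$, at every integer $\delta\ge2$. The difference between the two priors also reaches the Bayes factors.

**Corollary 1.** *Let (1.1) have Lebesgue densities and let $\delta\ge2$ be an integer. Test $\theta=\theta_0$ against $\theta\in\mathcal N$ from $n$ independent observations. Use the point null as reference model, and a baseline probability density with compact support in $\mathcal N$. The PEP and DR-PEP Bayes factors agree for almost all data if and only if (d) holds.*

### 3.2 Reduction to Theorem 1

*Proof of Theorem 2.* Translation invariance shows that (d) implies (b). Under (b) the two power-likelihoods differ by a constant factor, which gives (c). Equation (2.2) shows that (c) implies (b), and (2.3) shows that (b) implies (a).

Assume (a). By (2.3) there are $\theta_0$ and $b$ such that $\log k_\delta(\theta_0+\eta)=\log k_\delta(\theta_0)-b^T\eta/\delta$ for small $\eta$. Let $g=f(\cdot\mid\theta_0,\delta)$, with cumulant generating function $K$. Then

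$$\delta K(\eta/\delta)+b^T\eta=\Lambda(\theta_0+\eta)-\Lambda(\theta_0).$$

Hence the mean of $\delta$ draws from $g$, shifted by $b$, has law $f(\cdot\mid\theta_0)\propto g^\delta$. In the Lebesgue case, Theorem 1 gives (d).

In the lattice case, let $x\ne y$ be support points of $g$ at minimal distance. Then $b+x$ and $b+x+(y-x)/\delta$ are support points at a smaller distance. So (a) cannot hold. ∎

*Proof of Corollary 1.* Sufficiency follows from (b). Conversely, each Bayes factor is a Laplace transform of a compactly supported measure, evaluated at $\sum y_i$. Agreement on a set of positive Lebesgue measure forces the two priors to agree.

Let $\Gamma_1,\Gamma_2$ be the joint laws of $(\theta,\mathbf y^*)$ in the two versions of (2.1). They now have the same marginals. Also $d\Gamma_2/d\Gamma_1=k_\delta(\theta)^{n^*}r(\mathbf y^*)$, with both factors bounded above and away from zero. As in Csiszár (1975), the symmetrized Kullback–Leibler divergence is

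$$\int\{n^*\log k_\delta(\theta)+\log r(\mathbf y^*)\}\,d(\Gamma_2-\Gamma_1)=0.$$

So $\Gamma_1=\Gamma_2$. All members of (1.1) have the same support, so $k_\delta$ is constant on a set of positive measure. Analyticity gives (b). ∎

## 4 Properties of the solutions and proof of Theorem 1

We first obtain bounds that hold uniformly over all solutions, and apply them to the exponential tilts of one solution. This controls the volume of the tilted covariance matrices and gives smoothness. A martingale argument then controls their shape and shows that $\log g$ is quadratic.

Positive constants $c,C$ depend only on $d$ and $\delta$, and $\asymp$ denotes equality up to such factors. We write $B(z,r)$ for a ball, $|T|$ for volume, $T^\circ=\{v:v^Tx\le1\text{ for all }x\in T\}$ for the polar set, and $\mathbf I$ for the identity matrix. We use John's theorem: a convex body contains an ellipsoid whose dilation by $d$ about its centre covers the body.

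Let $\mathcal G$ be the class of densities in Theorem 1. Let $\mathcal M_N\rho(x)=N^d\rho^{*N}(Nx)$ be the density of the mean of $N$ draws from $\rho$. With $Z=\int g^\delta<\infty$, the hypothesis is

$$g(x+b)^\delta=Z\,\mathcal M_\delta g(x)=Z\delta^d\int\prod_{i=1}^\delta g(x+t_i)\,dt. \tag{4.1}$$

Here and below, $dt=dt_1\cdots dt_{\delta-1}$ and $t_\delta=-\sum_{i<\delta}t_i$.

Since $g\in L^1\cap L^\delta\subset L^2$, the right side is bounded and continuous. We may therefore take $g$ bounded and continuous, with (4.1) valid everywhere. Taking suprema, and using the definition of $Z$, gives

$$\delta^{-d}\|g\|_\infty^{\delta-1}\le Z\le\|g\|_\infty^{\delta-1}. \tag{4.2}$$

The class $\mathcal G$ is invariant under invertible affine maps. It is also invariant under tilting. Indeed, if $K(\theta)=\log\int e^{\theta^Ty}g(y)\,dy$ is finite, then $g_\theta(y)=g(y)e^{\theta^Ty-K(\theta)}$ satisfies (4.1) with the same $b$ and with

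$$Z_\theta=Ze^{\delta b^T\theta}. \tag{4.3}$$

We call a density *standardized* if it has mean $0$ and covariance $\mathbf I$.

### 4.1 Uniform bounds

The following form of the local limit theorem is derived in Appendix A.

**Lemma 1.** *There is $\gamma=\gamma(d)\ge1$ with the following property. Let $L\ge2$, and let $\rho\le L$ be a density with mean $m$ and $\int|y-m|^3\rho\le L$. Then $\mathcal M_N\rho\ge1$ on $B(m,1/N)$ for every $N\ge L^\gamma$.*

**Proposition 1.** *Every $g\in\mathcal G$ has a finite covariance. If $g$ is standardized, then $g(y)\le Ce^{-c|y|}$ and $Z\asymp1$. If in addition $b=0$, then $g(0)\ge c$.*

*Proof.* Rescale so that $\|g\|_\infty=1$. Volume-preserving affine maps keep this normalization, and $Z\ge\delta^{-d}$ by (4.2).

*Step 1: a lower bound near means.* Let $\rho\le Lg$ be a density with mean $m$ and $\int|y-m|^3\rho\le L$, where $L\ge2$. Let $J$ be the least integer with $\delta^J\ge L^\gamma$. We claim that

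$$g\ge\exp(-C\log^2L)\quad\text{on }B(m+Jb,\delta^{-J}). \tag{4.4}$$

Put $\rho_j=\mathcal M_{\delta^j}\rho$, so that $\rho_j\le\delta^{jd}L$. If $g(\cdot+jb)\ge c_j\rho_j$, then (4.1) gives

$$g(\cdot+(j+1)b)\ge\delta^{-d}c_j\,\rho_{j+1}^{1/\delta}\ge c_j\,\delta^{-(j+2)d}L^{-1}\rho_{j+1}.$$

Start from $c_0=1/L$, iterate $J\le C\log L$ times, and apply Lemma 1. This proves (4.4).

*Step 2: an upper bound on large balls.* Choose $r_0$ with $|B(0,r_0/\delta)|^{\delta-1}=2^\delta$. Suppose that $g\ge\varepsilon>0$ on $B(z,r)$, with $r>r_0$. Restricting (4.1) to $|t_i|\le r_0/\delta$ for $i<\delta$ shows that $g\ge2\varepsilon$ on $B(z+b,r-r_0)$. Since $g\le1$, iteration yields

$$r\le r_0\{1+\log_2(1/\varepsilon)\}. \tag{4.5}$$

*Step 3: half the mass lies in an ellipsoid of bounded volume.* Suppose that a ball $B$ of radius $R\ge8$ has mass at least $1/2$. The means of the densities $\rho\le Rg1_B$ form a convex set $\mathcal Z$. By (4.4) with $L=8R^3$, we have $g\ge\exp(-C\log^2R)$ on $\mathcal Z+Jb$. By (4.5), the inradius of $\mathcal Z$ is at most $C\log^2R$. By John's theorem, the width of $\mathcal Z$ in some unit direction $e$ is at most $C\log^2R$.

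Choose $s_-<s_+$ so that $B\cap\{e^Ty\le s_-\}$ and $B\cap\{e^Ty\ge s_+\}$ each have mass $1/R$. The means of $g$ conditioned on these sets belong to $\mathcal Z$, so $s_+-s_-\le C\log^2R$. The rest of $B$ lies in an ellipsoid of volume $CR^{d-1}\log^2R$. This is at most $|B(0,R/2)|$ when $R\ge R_1$, for a constant $R_1\ge8$.

After a volume-preserving affine map we have thus halved the radius and lost mass at most $2/R$. Start from a ball of radius $2^jR_1$ with mass at least $3/4$, and halve $j$ times. The total loss is at most $2/R_1\le1/4$, so we reach a ball of radius $R_1$ with mass at least $1/2$. Apply (4.4) to $g$ conditioned on this ball. After a translation,

$$g\ge c\quad\text{on }B(0,r_1), \tag{4.6}$$

where $r_1>0$ depends only on $d$ and $\delta$.

*Step 4: tails.* Put $r_2=r_1/(2\delta+2)$ and $p(z)=\int_{B(z,r_2)}g$. By (4.6), $g^{*(\delta-1)}\ge c$ on $B(0,r_1/2)$. Hence (4.1) gives $g(x+b)^\delta\ge c\,p(z)$ for $x\in B(z/\delta,r_2)$, and therefore $p(z)\le C\,p(z/\delta+b)^\delta$.

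Let $z_*=\delta b/(\delta-1)$. For a suitable constant $C_0$, the function $q(v)=C_0\,p(z_*+v)$ satisfies

$$q(\delta v)\le q(v)^\delta.$$

If $q(v)>1/2$, then $q(\delta^{-j}v)>1/2$ for all $j\ge0$. The corresponding balls are disjoint as long as $\delta^{-j}|v|>4r_2$. The total mass is one, so $|v|\le C$. Thus $q\le1/2$ outside a fixed ball, and iteration gives $q(v)\le Ce^{-c|v|}$.

Since $p(0)\ge c$, both $z_*$ and $b$ are bounded. Covering by balls gives $\Pr(|Y_1|\ge s)\le Ce^{-cs}$. If $\delta$ points have mean $x$, one of them has norm at least $|x|$. So $\mathcal M_\delta g(x)\le\delta^{d+1}\Pr(|Y_1|\ge|x|)$, and (4.1) gives $g(y)\le Ce^{-c|y|}$.

Together with (4.6), this bounds the mean and places the covariance between $c\mathbf I$ and $C\mathbf I$. Standardization therefore changes only the constants. When $b=0$, (4.4) with $\rho=g$ bounds $g$ below at its mean. ∎

### 4.2 Volume of dispersion

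Fix a standardized $g\in\mathcal G$ and let $\Theta=\{K<\infty\}$. We compare each tilt with the determinant of its covariance $\nabla^2K(\theta)$, a device familiar from Klartag (2006).

Apply Proposition 1 to the standardized version of $g_\theta$. Its cumulant generating function has uniformly bounded third derivatives on a fixed ball about $0$. Therefore

$$\eta^T\nabla^2K(\theta)\eta\le c\quad\Longrightarrow\quad\theta+\eta\in\Theta\ \text{ and }\ \tfrac12\nabla^2K(\theta)\preceq\nabla^2K(\theta+\eta)\preceq2\nabla^2K(\theta). \tag{4.7}$$

Standardization multiplies $Z_\theta$ by $\{\det\nabla^2K(\theta)\}^{(\delta-1)/2}$. So (4.3) gives

$$\det\nabla^2K(\theta)\asymp e^{-\lambda(\theta)},\qquad\lambda(\theta)=\frac{2\delta}{\delta-1}\,b^T\theta. \tag{4.8}$$

By (4.7) and convexity, $\Theta$ is open, $K\ge0$ and $|\theta|\le C\{1+K(\theta)\}$. For $\eta$ as in (4.7), we have $K(\theta+\eta)+K(\theta-\eta)\le2K(\theta)+C$, so $|\eta|\le C\{1+K(\theta)\}$. This means that

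$$\nabla^2K(\theta)\succeq c\{1+K(\theta)\}^{-2}\mathbf I. \tag{4.9}$$

Define

$$D(\eta,\theta)=K(\eta)-K(\theta)-\nabla K(\theta)^T(\eta-\theta),\qquad T_t=\{K\le t\}.$$

The set $T_t$ is bounded, and it is closed by Fatou's lemma. It is thus a compact subset of $\Theta$, with $K=t$ on its boundary. By tilting, the same holds for the sublevel sets of each $D(\cdot,\theta)$.

For any convex body $T'\subset T_t$,

$$\inf_{T'}\det\nabla^2K\le Ct^d/|T'|^2. \tag{4.10}$$

To see this, write the John ellipsoid of $T'$ as $\{q\le1\}$, where $q$ is a quadratic form about its centre. The maximum of $K-2tq$ on the ellipsoid is interior, and there $\nabla^2K\preceq2t\nabla^2q$.

The next lemma belongs to the theory of Monge–Ampère sections (Caffarelli, 1991; Gutiérrez, 2001). A proof is given in Appendix B.

**Lemma 2.** *Suppose that $\det\nabla^2K$ lies between two positive bounds on $\Theta$. Then $\Theta=\mathbb R^d$. With constants depending only on $d$ and those bounds,*

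$$|T_t|\le Ct^{d/2},\qquad-cT_t\subset T_t,$$

$$D(\theta,\eta)\le CD(\eta,\theta),\qquad D(\zeta,\theta)\le C\{D(\zeta,\eta)+D(\eta,\theta)\}.$$

**Proposition 2.** *We have $b=0$, $\Theta=\mathbb R^d$ and $\det\nabla^2K\asymp1$.*

*Proof.* It suffices to show that $\lambda$ is bounded on $\Theta$. Lemma 2 then gives $\Theta=\mathbb R^d$, so the linear function $\lambda$ vanishes.

Suppose that $\lambda$ is unbounded. Put $\lambda_t=\max_{T_t}\lambda>0$ and $w_t=\lambda_t-\min_{T_t}\lambda$. Then $w_t\ge\lambda_t$ and $w_t\to\infty$. By (4.8) and (4.9),

$$\lambda_t\le C\log(2+t). \tag{4.11}$$

Consider a value of $t$ with $\lambda_{t/2}>\lambda_t-w_t/20$. Take $\theta'\in T_{t/2}$ with $\lambda(\theta')=\lambda_{t/2}$. For $v\in(t/4)(T_t-T_t)^\circ$, consider the function

$$\theta\mapsto K(\theta)-\frac{4t}{w_t}\lambda(\theta-\theta')-v^T(\theta-\theta').$$

It is at most $t/2$ at $\theta'$, and at least $t-t/5-t/4>t/2$ on $\partial T_t$. So it has an interior minimizer $\theta$, at which

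$$\nabla K(\theta)=v+\frac{4t}{w_t}\nabla\lambda,\qquad\lambda(\theta)\ge\lambda(\theta')-\frac{3w_t}{16}\ge\lambda_t-\frac{w_t}4.$$

By John's theorem, the admissible $v$ fill a volume of at least $ct^d/|T_t|$. A change of variables and (4.8) give

$$ct^d/|T_t|\le C|T_t|\,e^{-\lambda_t+w_t/4}.$$

Now shrink $T_t$ by a factor of two towards a minimizer of $\lambda$ on $T_t$. On the resulting body $\lambda\le\lambda_t-w_t/2$, so (4.10) gives

$$e^{-\lambda_t+w_t/2}\le Ct^d/|T_t|^2.$$

These two inequalities imply $w_t\le C$. Hence, for all large $t$, we must have $\lambda_{t/2}\le\lambda_t-w_t/20\le0.95\lambda_t$. Then $\lambda_t$ grows at least like a positive power of $t$, contradicting (4.11). ∎

Lemma 2 now holds with constants depending only on $d$ and $\delta$. It gives $\theta^T\nabla K(\theta)=K(\theta)+D(0,\theta)\ge(1+c)K(\theta)$. Thus $K(\theta)\ge c|\theta|^{1+c}$ for $|\theta|\ge1$, and $\nabla K$ is a bijection of $\mathbb R^d$.

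Let $\varphi$ be the convex conjugate of $K$, and put

$$\theta(x)=\nabla\varphi(x)=(\nabla K)^{-1}(x),\qquad\Sigma_x=\nabla^2K(\theta(x)),$$

$$D^*(y,x)=\varphi(y)-\varphi(x)-\theta(x)^T(y-x)=D(\theta(x),\theta(y)).$$

Then $D^*$ inherits the triangle inequality with a constant from Lemma 2, and $\varphi(x)=D^*(x,0)\asymp K(\theta(x))$. In particular $x^T\nabla\varphi(x)\le C\varphi(x)$. Using also (4.9) and the growth of $K$, we obtain

$$\varphi(2x)\le C\varphi(x),\qquad\varphi(x)\le C(1+|x|)^C,\qquad|\theta(x)|+\|\Sigma_x^{-1/2}\|\le C\{1+\varphi(x)\}. \tag{4.12}$$

Let $g^x\in\mathcal G$ be the standardized density of $\Sigma_x^{-1/2}(Y-x)$, where $Y\sim g_{\theta(x)}$. Proposition 1 gives $g^x(0)\asymp1$, which says that $g(x)e^{\varphi(x)}\asymp1$. So $g$ is positive, and

$$\psi:=-\log g=\varphi+O(1). \tag{4.13}$$

### 4.3 Smoothness

**Proposition 3.** *The function $\psi$ is $C^2$. Its gradient $S$ and Hessian $H$ satisfy*

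$$|\Sigma_x^{1/2}\{S(x)-\theta(x)\}|\le C,\qquad\|\Sigma_x^{1/2}H(x)\Sigma_x^{1/2}\|\le C. \tag{4.14}$$

*Proof.* Let $\omega(s)$ be the supremum of $|\psi(v)-\psi(0)|$ over $|v|\le s$ and over all standardized members of $\mathcal G$. It is finite by (4.12) and (4.13). Applying the definition to $g^x$ gives

$$|\psi(x+v)-\psi(x)-\theta(x)^Tv|\le\omega(|\Sigma_x^{-1/2}v|). \tag{4.15}$$

*Step 1: $\omega(0+)=0$.* Put $\beta=\omega(0+)$. Choose standardized solutions $g_j=e^{-\psi_j}$ and vectors $v_j\to0$ so that $u_j=\psi_j(\cdot+v_j)-\psi_j$ satisfies $u_j(0)\to\pm\beta$, with a fixed sign. By (4.12) and (4.15), $|u_j|\le\beta+o(1)$ uniformly on bounded sets. Comparing (4.1) at $v_j$ and at $0$ gives

$$\int\prod_ig_j(t_i)\,\Big\{e^{-\sum_iu_j(t_i)}-e^{-\delta u_j(0)}\Big\}\,dt=0.$$

The integrand is dominated by $C\exp(-c\sum_i|t_i|)$. The term in braces has a fixed sign, up to an error that vanishes locally uniformly. So the integrand tends to zero in $L^1$.

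The $g_j$ are uniformly bounded below on bounded sets. Hence $\sum_iu_j(t_i)\to\pm\delta\beta$ locally in measure, which forces $u_j\to\pm\beta$ in measure on $B(0,1)$. But the $\psi_j$ are locally uniformly bounded, so

$$\int_{B(0,1)}u_j=\int_{B(v_j,1)}\psi_j-\int_{B(0,1)}\psi_j\to0.$$

Therefore $\beta=0$.

*Step 2: $\omega(s)\le Cs$ for $s\le1$.* Put $\bar\omega(s)=\omega(s)+s$, and let $|v|\le\delta s$. By convexity and (4.12), $1+\varphi\asymp1+\varphi(y)$ on the segment from $y$ to $y+v$. Divide this segment into $\lceil C\{1+\varphi(y)\}\rceil$ equal parts and apply (4.15) to each. With (4.13) and Proposition 1, we obtain

$$|\psi(y+v)-\psi(y)|\le C\{1+\varphi(y)\}\bar\omega(s),\qquad|g(y+v)-g(y)|\le Ce^{-c|y|}\bar\omega(s). \tag{4.16}$$

Now let $|v|\le s$. In a second difference of $g^{*\delta}$, one difference can be placed on each of two factors. So (4.1) and (4.16) give

$$|g(2v)^\delta-2g(v)^\delta+g(0)^\delta|\le C\bar\omega(s)^2.$$

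Divide by $g(0)^\delta$ and expand the exponentials, using the first bound in (4.16). This yields $|\psi(2v)-2\psi(v)+\psi(0)|\le C\bar\omega(s)^2$. Taking suprema,

$$2\bar\omega(s)\le\bar\omega(2s)+C\bar\omega(s)^2.$$

By Step 1, $\bar\omega(s)\le\frac23\bar\omega(2s)$ for small $s$, so $\sum_j\bar\omega(2^{-j})<\infty$. Iterating $\bar\omega(s)\le\bar\omega(2s)/\{2-C\bar\omega(s)\}$ then shows that $2^j\bar\omega(2^{-j})$ is bounded.

*Step 3: two derivatives.* By (4.16), $g$ is Lipschitz with $|\nabla g(y)|\le Ce^{-c|y|}$ almost everywhere. Therefore $g^{*\delta}$ has continuous, uniformly bounded derivatives of orders one and two. By (4.1) and positivity, $\psi$ is $C^2$ and $|S(0)|+\|H(0)\|\le C$. Applying this to $g^x$ gives (4.14). ∎

### 4.4 A Markov chain with two martingales

Let $E_x$ refer to the law of $(Y_1,\dots,Y_\delta)$ given that their mean is $x$. Thus $Y_i=x+t_i$, where $t$ has density

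$$Z\delta^d\exp\Big[-\sum_i\{\psi(x+t_i)-\psi(x)\}\Big]. \tag{4.17}$$

Tilting $g$ does not change this law. In the coordinates of $g^x$, its density is at most $C\exp(-c\sum_i|t_i|)$. Apply (4.12) and (4.14) to $g^x$. It follows that each of

$$\Sigma_x^{-1/2}(Y_1-x),\qquad\Sigma_x^{1/2}\{S(Y_1)-S(x)\},\qquad\Sigma_x^{1/2}H(Y_1)\Sigma_x^{1/2},\qquad D^*(Y_1,x) \tag{4.18}$$

has moments of every fixed order bounded uniformly in $x$.

Define

$$Pu(x)=E_xu(Y_1),\qquad G=PH,\qquad V(x)=\operatorname{Cov}_xS(Y_1),\qquad a=1-1/\delta.$$

The next lemma uses the projection of scores that underlies the Fisher information inequality of Stam (1959) and Blachman (1965). Equation (4.1) makes the projected score equal to $S$ itself.

**Lemma 3.** *For every $x$,*

$$E_xY_1=x,\qquad E_xS(Y_1)=S(x),\qquad\operatorname{Cov}_x\{Y_1,S(Y_1)\}=a\mathbf I,$$

$$G\succeq H,\qquad V=G-H/\delta\succeq aG,\qquad c\Sigma_x^{-1}\preceq G(x)\preceq C\Sigma_x^{-1}.$$

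*Proof.* Write $S_i=S(Y_i)$. Exchangeability gives the first identity. Since $S$ and $H$ grow polynomially and $g$ decays exponentially, we may differentiate under the integral and integrate by parts. Differentiating the logarithm of (4.1) once and twice gives

$$E_xS_1=S(x),\qquad\delta(G-H)=\operatorname{Cov}_x\Big(\sum_iS_i\Big)\succeq0.$$

Integration by parts in the directions $(e,-e,0,\dots,0)$ gives

$$\operatorname{Cov}_x(Y_1,S_1-S_2)=\mathbf I,\qquad\operatorname{Cov}_x(S_1,S_1-S_2)=G. \tag{4.19}$$

Also $\operatorname{Cov}_x(\sum_iY_i,S_1)=0$. With exchangeability and the first part of (4.19), this gives $\operatorname{Cov}_x(Y_1,S_1)=a\mathbf I$.

Put $V'=\operatorname{Cov}_x(S_1,S_2)$. We have shown that $V-V'=G$ and $V+(\delta-1)V'=G-H$. Hence $V=G-H/\delta\succeq aG$.

Finally, $2G=\operatorname{Cov}_x(S_1-S_2)$. By (4.19) and the Cauchy–Schwarz inequality, $2G\succeq(\operatorname{Cov}_xY_1)^{-1}$. Both bounds on $G$ now follow from (4.18). ∎

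Let $X_0,X_1,\dots$ be the Markov chain with kernel $P$, started at a fixed point. The triangle inequality for $D^*$ and (4.18) show that $\varphi(X_j)$ has all moments. So does $X_j$, because $|x|\le C\{1+\varphi(x)\}$ by (4.13) and Proposition 1. By Lemma 3, **both $X_j$ and $S(X_j)$ are martingales**. Moreover, $H(X_j)$ and $G(X_j)$ are submartingales in the positive semidefinite order.

### 4.5 Shape of the dispersion

The next estimate plays the role of Pogorelov's bound on second derivatives.

**Proposition 4.** *For all $x$, $c\mathbf I\preceq\Sigma_x\preceq C\mathbf I$.*

*Proof.* Fix a unit vector $e$. For $t\ge1$, put

$$G_e=e^TGe,\qquad\Phi(t)=\sup_{\varphi(x)\le t}G_e(x),\qquad w_e(t)=\max_{\theta\in T_t}|e^T\theta|.$$

Lemma 3 and (4.12) give $c\le\Phi(t)\le Ct^2$. Convexity gives $w_e(st)\le s\,w_e(t)$ for $s\ge1$.

Start the chain at $x$ with $\varphi(x)\le t$, and fix an integer $N$ with $1\le N\le t$. Let $\tau$ be the first $j$ with $D^*(X_j,x)>t$, and put $J_j=D^*(X_{j+1},X_j)$. Since $X_j$ is a martingale, the nonnegative process $D^*(X_j,x)$ has drift $E(J_j\mid X_j)\in[0,C]$. Doob's inequality gives $\Pr(\tau\le N)\le CN/t$.

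For $j<\tau$ we have $\varphi(X_j)\le Ct$ and $\varphi(X_{j+1})\le C(t+J_j)$. If $J_j\le t$, both are at most $C_1t$ for a constant $C_1\ge2$. If $J_j>t$, then $G_e(X_{j+1})\le CJ_j^2$, and $E(J_j^2;J_j>t)\le C/t$ by (4.18). Summing over the possible exit times and using $\Phi\ge c$, we get

$$E\{G_e(X_\tau);\tau\le N\}\le C\,\frac Nt\,\Phi(C_1t). \tag{4.20}$$

It follows that $EG_e(X_{N\wedge\tau})\le C\Phi(C_1t)$. Also $E\varphi(X_{N\wedge\tau})^2\le C(t^2+\sum_{j<N}EJ_j^2)\le Ct^2$.

By (4.14) and Lemma 3,

$$|e^TS(y)|\le|e^T\theta(y)|+CG_e(y)^{1/2}\le C\{1+\varphi(y)/t\}\,w_e(t)+CG_e(y)^{1/2}.$$

Compute the variance of the stopped martingale $e^TS(X_{N\wedge\tau})$, using $V\succeq aG$. This gives

$$a\sum_{j<N}E\{G_e(X_j);j<\tau\}\le E\{e^TS(X_{N\wedge\tau})\}^2\le C\{w_e(t)^2+\Phi(C_1t)\}. \tag{4.21}$$

The submartingale property gives $G_e(x)\le EG_e(X_{j\wedge\tau})$. Average this over $j<N$, use (4.20) and (4.21), and take the supremum over $x$:

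$$\Phi(t)\le\frac{Cw_e(t)^2}N+C\Big(\frac1N+\frac Nt\Big)\Phi(C_1t).$$

Take $N=\lfloor\varepsilon t\rfloor$ for a small constant $\varepsilon$. For all $t$ above a constant $t_0$, we then have

$$\Phi(t)\le Cw_e(t)^2/t+C_1^{-3}\Phi(C_1t).$$

Iterate this inequality. The remainder vanishes because $\Phi(t)\le Ct^2$, and the series converges because $w_e(st)\le s\,w_e(t)$. Hence

$$c\le\Phi(t)\le Cw_e(t)^2/t,\qquad t\ge t_0. \tag{4.22}$$

This holds for every $e$. Since $-cT_t\subset T_t$, it implies $T_t\supset B(0,c\sqrt t)$. But $T_t$ is convex and has volume at most $Ct^{d/2}$, so $T_t\subset B(0,C\sqrt t)$. Now (4.22) gives $\Phi\le C$.

Thus $\Sigma_x^{-1}\preceq CG(x)\preceq C\mathbf I$. The opposite bound follows from $\det\Sigma_x\asymp1$. ∎

Consequently $\nabla K$ is bi-Lipschitz, $H(x)$ and $S(x)-\theta(x)$ are bounded, and $V\succeq c\mathbf I$. The increments of both martingales have uniformly bounded conditional moments.

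### 4.6 Limiting behaviour of the score

**Proposition 5.** *There is a positive definite matrix $A$ such that $S(x)=Ax+o(|x|)$ as $|x|\to\infty$.*

*Proof.* Choose a constant $C_2$ so that $\widetilde H=H+C_2\mathbf I\succeq0$, and use the Frobenius norm. Start the chain at a point $x$ with $\|\widetilde H(x)\|^2\ge\sup\|\widetilde H\|^2-\varepsilon^2$. Since $E\widetilde H(X_j)\succeq\widetilde H(x)\succeq0$,

$$E\|H(X_j)-H(x)\|^2\le E\|\widetilde H(X_j)\|^2-\|\widetilde H(x)\|^2\le\varepsilon^2\qquad\text{for all }j.$$

Recall that $V(X_j)=E\{H(X_{j+1})\mid X_j\}-H(X_j)/\delta$. Let $A$ be a limit point of the matrices $H(x)$ as $\varepsilon\to0$. Then, for every $\varepsilon>0$, there is a starting point $x$ for which

$$\sup_jE\|V(X_j)-aA\|^2\le\varepsilon^2. \tag{4.23}$$

Since $V\succeq c\mathbf I$, the matrix $A$ is positive definite.

Fix such a starting point and a vector $\xi\in\mathbb R^d$. For $0\le j\le N$, put

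$$Q_j=\frac{X_j-x}{\sqrt N},\qquad U_j=\frac{S(X_j)-S(x)}{\sqrt N},\qquad W_j=\exp\Big(\mathrm i\,\xi^TU_j+\frac{aj}{2N}\,\xi^TA\xi\Big).$$

The $W_j$ are bounded, and $E|Q_j|^2+E|U_j|^2\le C$. Let $\mathcal F_j$ be the history of the chain. Taylor expansion and Lemma 3 give, with constants depending on $\xi$,

$$E(W_{j+1}-W_j\mid\mathcal F_j)=O\big(N^{-1}\|V(X_j)-aA\|+N^{-3/2}\big),$$

$$E\{(Q_{j+1}-Q_j)W_{j+1}\mid\mathcal F_j\}=\frac{\mathrm ia\xi}N\,W_j+O(N^{-3/2}).$$

Summing the first relation gives $EW_j=1+O(\varepsilon+N^{-1/2})$ for all $j\le N$. Next sum the increments of $Q_jW_j$, using both relations, (4.23) and the Cauchy–Schwarz inequality. We obtain

$$EW_N=1+O(\varepsilon+N^{-1/2}),\qquad E(Q_NW_N)=\mathrm ia\xi+O(\varepsilon+N^{-1/2}). \tag{4.24}$$

The maps $F_N(u)=\nabla K(\sqrt Nu)/\sqrt N$ vanish at $0$ and are uniformly Lipschitz. Let $F$ be any locally uniform subsequential limit. For fixed $x$, boundedness of $S-\theta$ gives $Q_N=F_N(U_N)+O(N^{-1/2})$.

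Along a further subsequence, $U_N$ converges in law to some $\nu_\varepsilon$. These laws have uniformly bounded second moments, so they have a weak limit point $\nu$ as $\varepsilon\to0$. By (4.24) and uniform integrability, for every $\xi$,

$$\int e^{\mathrm i\xi^Tu}\,d\nu(u)=e^{-a\xi^TA\xi/2},\qquad\int F(u)e^{\mathrm i\xi^Tu}\,d\nu(u)=\mathrm ia\xi\,e^{-a\xi^TA\xi/2}.$$

The first identity says that $\nu=N_d(0,aA)$. The second then says that $F(u)\,d\nu$ and $A^{-1}u\,d\nu$ have the same Fourier transform. By continuity, $F(u)=A^{-1}u$.

Every subsequential limit is thus the same, so $\nabla K(\theta)=A^{-1}\theta+o(|\theta|)$. Inverting this relation and using boundedness of $S-\theta$ proves the claim. ∎

We finish by bounding the Hessian by its value at infinity, as Caffarelli and Li (2004) do for the Monge–Ampère equation with periodic data.

*Proof of Theorem 1.* We may assume that $g$ is standardized, and $b=0$ by Proposition 2. Start the chain at an arbitrary point $x$. Orthogonality of martingale increments and Lemma 3 give

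$$\operatorname{Cov}\{X_N,S(X_N)\}=aN\mathbf I,\qquad\operatorname{Cov}S(X_N)=\sum_{j<N}EV(X_j)\succeq aN\,H(x).$$

Since $E|X_N-x|^2\le CN$, Proposition 5 gives $E|S(X_N)-AX_N|^2=o(N)$. Hence

$$\operatorname{Cov}S(X_N)=A\operatorname{Cov}\{X_N,S(X_N)\}+o(N)=aNA+o(N).$$

So $H(x)\preceq A$ for every $x$. The function $u(x)=x^TAx/2-\psi(x)$ is therefore convex, and $u(x)=o(|x|^2)$ by Proposition 5.

Under $E_x$, convexity gives $\Delta:=\sum_iu(Y_i)-\delta u(x)\ge0$. By (4.17) and $\sum_it_i=0$,

$$E_xe^{-\Delta}=Z\delta^d\int\exp\Big(-\frac12\sum_it_i^TAt_i\Big)\,dt=:e^{-\delta\kappa},$$

where $\kappa\ge0$ does not depend on $x$. Jensen's inequality gives $Pu-u\ge\kappa$. Therefore

$$\kappa N\le Eu(X_N)-u(x)=o(N),$$

and $\kappa=0$. It follows that $\Delta=0$ almost surely under every $E_x$.

The density (4.17) is positive and $u$ is continuous, so $\Delta$ vanishes identically. In particular, $u(x+t)+u(x-t)=2u(x)$ for all $x$ and $t$. Hence $u$ is affine, $\psi$ is quadratic with Hessian $A$, and $g$ is normal. ∎

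## 5 Discussion

Fouskakis et al. (2020) showed that DR-PEP and the original conditional PEP prior agree in normal regression. Theorem 2 shows that, within (1.1) and for integer $\delta\ge2$, this is the only case of agreement. It is also the only case in which the normalized power-likelihood has the exact unit-information interpretation. For every other such family, the decision to normalize changes the prior, and (2.3) measures the departure from the intended information. These are finite-sample statements. They make no claim about consistency of model selection.

Theorem 1 also has an information-theoretic form. Let $m\ge2$ be an integer. If the Rényi entropy of order $m$ or $1/m$ of the family (1.1) is finite and affine in $\theta$ on a nonempty open set, then the family is normal with fixed covariance. For order $1/m$ this is Theorem 2. For order $m$, repeat the cumulant calculation of Section 3.2 with $g=f(\cdot\mid\theta_0)$ and $\delta=m$.

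The restrictions in (1.1) matter. Every location family with finite $k_\delta$ has constant $k_\delta$. So does the exponential distribution, if its density is taken relative to $dy/y$. In the normal model with unknown variance, $k_\delta\propto\sigma^{1-1/\delta}$, so the agreement of the two priors depends on conditioning on $\sigma^2$.

Finally, the proof uses that $\delta$ is an integer, both in the convolution equation and in the construction of the Markov chain. This covers the default $\delta=n$ at every sample size $n\ge2$. We have not determined whether Theorem 2 holds for a single non-integer value of $\delta$.

## Appendix

### A Derivation of Lemma 1

This is the usual Fourier proof (see Petrov, 1975), with the dependence on $L$ recorded. Take $m=0$, and let $U$ be the difference of two independent draws from $\rho$. Its density is at most $L$, and $\Pr(|U|>2L)\le1/4$.

For $\xi\ne0$ and $s\le1$, the points $u\in B(0,2L)$ with $\operatorname{dist}(\xi^Tu,2\pi\mathbb Z)\le s\min(1,|\xi|)$ fill a volume of at most $CsL^d$. With $s=cL^{-d-1}$, they have probability at most $1/4$. Since $|\hat\rho(\xi)|^2=E\cos(\xi^TU)$, it follows that

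$$|\hat\rho(\xi)|\le\exp\{-\sigma\min(1,|\xi|^2)\},\qquad\sigma=cL^{-2d-2}.$$

In particular, the covariance $\Sigma$ of $\rho$ satisfies $2\sigma\mathbf I\preceq\Sigma\preceq L\mathbf I$.

Let $N\ge2$. For $|\xi|\le\sqrt N$, Taylor expansion and the factorization of a difference of $N$th powers give

$$\big|\hat\rho(\xi/\sqrt N)^N-e^{-\xi^T\Sigma\xi/2}\big|\le CL^2N^{-1/2}|\xi|^3e^{-\sigma|\xi|^2/2}.$$

By Plancherel's theorem,

$$\int_{|\xi|>\sqrt N}|\hat\rho(\xi/\sqrt N)|^N\,d\xi\le CLN^{d/2}e^{-\sigma(N-2)}.$$

On that region the Gaussian transform is at most $e^{-\sigma|\xi|^2}$. Let $p_N$ be the density of $\sqrt N$ times the sample mean. By Fourier inversion, $p_N$ is uniformly within $L^CN^{-1/2}$ of the $N_d(0,\Sigma)$ density. The latter is at least $cL^{-d/2}$ on $B(0,N^{-1/2})$ when $N\ge1/\sigma$. Since $\mathcal M_N\rho(x)=N^{d/2}p_N(\sqrt Nx)$, the lemma follows for large $\gamma$. ∎

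### B Derivation of Lemma 2

Write $T=T_t$. Inequality (4.10) gives $|T|^2\le Ct^d$. For $v\in tT^\circ$, the function $K(\theta)-v^T\theta$ vanishes at $0$ and is nonnegative on $\partial T$. So it has an interior minimizer, and $tT^\circ\subset\nabla K(T)$. Hence $t^d|T^\circ|\le C|T|$, and $|T|\,|T^\circ|\le C$.

This product is invariant under linear maps. By John's theorem, we may choose coordinates in which $T$ contains a unit ball and has diameter at most $2d$. Then $T^\circ$ contains $B(0,1/(2d))$ and has bounded volume, so $T^\circ\subset B(0,C)$. Thus $T\supset B(0,1/C)$, which proves $-cT\subset T$.

The same argument applies to each $D(\cdot,\theta)$. So whenever $\theta$ and $\theta+v$ lie in $\Theta$,

$$\theta-cv\in\Theta,\qquad D(\theta-cv,\theta)\le D(\theta+v,\theta). \tag{B.1}$$

Taking $v=-\theta$ gives $(1+c)\Theta\subset\Theta$. Hence $\Theta=\mathbb R^d$.

For $\eta\ne\theta$, put $u(s)=D(\theta+s(\eta-\theta),\theta)/D(\eta,\theta)$. This convex function has $u(0)=u'(0)=0$ and $u(1)=1$, and

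$$W:=u'(1)=1+D(\theta,\eta)/D(\eta,\theta).$$

If $W\ge4$, choose $s\in(0,1)$ with $u'(s)=\sqrt W$. Then $1-s\le W^{-1/2}\le1/2$. Apply (B.1) along this line, at the point $s$ with displacement $-s$:

$$\Big(\frac c2-W^{-1/2}\Big)(W-\sqrt W)\le\int_s^{s+cs}\{u'(r)-u'(s)\}\,dr\le su'(s)-u(s)\le\sqrt W.$$

So $W\le C$, which gives $D(\theta,\eta)\le CD(\eta,\theta)$.

Finally, put $t=D(\zeta,\eta)+D(\eta,\theta)$ and $r=\{\nabla K(\eta)-\nabla K(\theta)\}^T(\zeta-\eta)$. By (B.1),

$$0\le D(\eta-c(\zeta-\eta),\theta)\le t-cr.$$

Therefore $D(\zeta,\theta)=t+r\le(1+1/c)\,t$. ∎
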